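# Blind Deconvolution with Positive, Mixing Graph Filters: Robustness to Low-Rank Graph Errors of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering a graph filter and its Bernoulli–Gaussian inputs from noiseless outputs when the available $N$-node graph is wrong. The filter is positive definite, well conditioned, and satisfies a mixing (spectral gap) condition. Its frequency response is otherwise arbitrary. Suppose the error in the graph shift operator has rank $r$ and any magnitude. For fixed source density, conditioning and mixing constant, we give a polynomial-time algorithm that recovers the filter to accuracy $\varepsilon$ from $O((r+1)\log^7(N/\varepsilon))$ signals. Linear growth in $r$ is necessary in the worst case, and the guarantee is stable under an additional full-rank error. For unweighted graphs with $K$ wrong edges, delocalized eigenvectors and polynomially separated frequency responses, $O(K\log^7N)$ signals recover the graph, the filter and the sources exactly.

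## I. Introduction

Let an undirected graph on $N$ nodes be described by a symmetric graph shift operator (GSO) $S$, such as its adjacency or Laplacian matrix. A graph filter is a polynomial $H$ in $S$. In blind deconvolution one observes $Y=HX\in\mathbb R^{N\times P}$ and seeks both $H$ and the sparse sources $X$. The graph matters because it supplies the eigenvectors of $H$, which leaves $N$ unknowns in the filter instead of order $N^2$.

In practice one is given some $\bar S\ne S$. Even one wrong edge can change half of the eigenvectors substantially (Remark 1). We ask whether a wrong graph still permits arbitrarily accurate recovery from few signals.

**Related work.** The problem was introduced in [1]. For invertible filters, [2] proposed a linear program. Its recovery guarantee [3] needs the exact graph and a frequency response close to a constant. Our starting point is the letter of Ye and Mateos [4]. They bound the error of that program when the eigenbasis is slightly perturbed, and they propose a convergent algorithm that denoises the eigenbasis. Their bound has a floor set by the perturbation, and their algorithm is not shown to recover the true filter. Tenorio, Rey and Marques [5] correct edge errors by alternating minimization, without recovery guarantees, and [6] treats known inputs. Complete dictionary learning [7], [8] needs no graph but uses $P\ge N$ signals.

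We borrow several tools. Low-rank updates produce Cauchy-like changes of eigenbasis; see [9] for graphs. Cauchy-like matrices are hierarchically low rank [10], and our proof of this uses the rational-function argument of Beckermann and Townsend [11] with ring separators as in [12]. Hierarchical matrices can be learned from known, designed inputs [13], whereas our inputs are hidden and random. We also use randomized range finding [14], relaxed-rank thresholding [15], approximate gradient steps on fresh samples [16], and characteristic functions as in source separation [17].

**Contributions.** For well-conditioned, positive definite, mixing filters and Bernoulli–Gaussian sources, we show that the cost of a graph error is governed by its rank (Theorem 1). No eigengap, eigenvector incoherence, smoothness of the response or warm start is required. We are not aware of an earlier guarantee of this kind. Under additional separation and delocalization conditions, wrong edges are corrected exactly (Theorem 2). The dependence on the rank is optimal for filter recovery, up to logarithms (Proposition 2).

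The main new device is a residual that measures the current filter error without knowledge of the sources, with fluctuations proportional to that error (Section IV). Proofs not given in the text are in the Supplementary Material.

## II. Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Further, $[A,B]=AB-BA$, $\circ$ is the entrywise product, and $I_J$ is the coordinate projector onto a node set $J$. The matrices $V=[v_j]$ and $\bar V=[\bar v_j]$ are orthonormal eigenbases of $S$ and $\bar S$. Put $\mu=\max_{ij}|V_{ij}|$, and assume $N\ge2$.

**Signal model.** We use the source model of [3], [4].

**Definition 1 (Bernoulli–Gaussian sources).** Fix $\theta\in(0,1)$. The entries of $X$ are independent. Each is zero with probability $1-\theta$ and is $\mathrm{Normal}(0,1/\theta)$ otherwise.

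The inverse filter $G=H^{-1}$ is also a polynomial in $S$. We assume the following, for some $\kappa\ge1$ and $\gamma>0$.

- **(A1) Positivity.** $\kappa^{-1}I\preceq G\preceq\kappa I$ and $\operatorname{tr}G=N$.
- **(A2) Mixing.** $\|[D,G]\|_F\ge\gamma\|D\|_F$ for every diagonal $D$ with zero trace.

The trace normalization is that of [4]. Remark 2 shows how to drop it and recover $G$ up to a scalar. Throughout, $C$ and $c$ are positive constants that depend only on $\theta,\kappa,\gamma$. Subscripts such as $C_\delta$ indicate further dependence.

**The mixing condition.** Since $\|[D,G]\|_F^2=\sum_{ij}G_{ij}^2(D_{ii}-D_{jj})^2$, condition (A2) is a spectral gap for the weights $G_{ij}^2$. It holds, for instance, for $G\propto I+tS$ with fixed $t>0$ when $S$ is the Laplacian of a bounded-degree expander.

Some such condition is needed. The gain at an isolated node affects only the variance of one source, so estimating it to accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ signals.

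For random responses, (A2) is controlled by the matrix $\tilde U=(V\circ V)(I-\mathbf 1\mathbf 1^\top/N)$ that appears in [3], [4].

**Proposition 1.** *Let $G_0=V\operatorname{diag}(\mathbf 1+a\xi)V^\top$, where $0<a<1$ and the $\xi_j\in[-1,1]$ are i.i.d. with mean zero and variance $\sigma^2$. With probability at least $1-1/N$, every trace-zero diagonal $D$ satisfies*
$$\|[D,G_0]\|_F^2\ge a^2\Big(2\sigma^2(1-\|\tilde U\|^2)-32\mu\sqrt{\log N}\Big)\|D\|_F^2 .$$

The graph therefore need not be an expander. The path Laplacian has $\mu^2\le2/N$ and $\|\tilde U\|^2\le1/N$, so for large $N$ its random filters satisfy (A1)–(A2) after trace normalization.

**Problem statement.** We are given $Y=HX$ and a symmetric $\bar S$ with
$$S-\bar S=L+E,\qquad \operatorname{rank}L\le r\le N, \tag{1}$$
where $L$ and $E$ are symmetric, unknown, and do not depend on $X$. The goal is to recover $G$ and $X$. The parameters $\theta,\kappa,\gamma,r$ are known.

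The main case is $E=0$. Changing $K$ edges by arbitrary amounts has rank at most $K$ for the Laplacian, $2K$ for the adjacency matrix, and $4K$ for the degree-normalized adjacency matrix. Rewiring all edges at $t$ nodes changes the adjacency matrix by rank at most $2t$.

**Remark 1 (One edge is not a small perturbation).** Let $N$ be even, let $S$ be the cycle Laplacian, and let $\bar S$ be the path Laplacian. The antipodal permutation $T$ is a polynomial in $S$. In the cosine eigenbasis of the path, $|\bar v_j^\top T\bar v_j|$ equals $1$ for even $j$ and $2/(N\sin(\pi j/N))$ for odd $j$, where $0\le j<N$. These squares sum to $N/2+1$. Hence, for any filter $G$ of the cycle, one of $G\pm tT$ lies at Frobenius distance at least $t\sqrt{N/2-1}$ from every matrix diagonalized by $\bar V$. An estimator that keeps the given eigenbasis can thus have constant relative error for every $P$.

## III. Recovery Under Graph Errors of Any Size

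Fix an accuracy $\varepsilon\in(0,\sqrt N]$ and put $\ell=\log(2N/\varepsilon)$. Let $N_\omega$ be the largest number of eigenvalues of $\bar S$, counted with multiplicity, in a closed interval of length $\omega$. Running times refer to real arithmetic, with eigendecompositions and convex programs as subroutines.

**Theorem 1 (Recovery at a cost proportional to the rank).** *Assume Definition 1, (A1), (A2) and (1). Suppose that either*

1. *$E=0$ and $P\ge C(r+1)\ell^7$; or*
2. *for some given $\omega>0$, $\varepsilon\ge C\|E\|_F/\omega$ and $P\ge C(r+N_\omega)\ell^7$.*

*Then Algorithm 1 runs in time polynomial in $N$ and $\ell$. With probability at least $1-1/N$, it returns $\hat G$ such that*
$$\|\hat G-G\|_F\le\varepsilon .$$
*On this event, $\|\hat Gy-x\|\le\kappa\varepsilon\|x\|$ for every pair $y=Hx$.*

In the first case there is no error floor and no condition on $\bar S$ or $\|L\|$. In the second, the full-rank error is divided by the width of a window that may contain many eigenvalues, rather than by an eigengap. More signals allow a wider window.

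**Corollary 1 (Exact source localization).** *In case 1 of Theorem 1, let $\varepsilon\le N^{-8}$ and $P=\lceil C(r+1)\ell^7\rceil$. With probability at least $1-C/N$, the entries of $\hat GY$ exceeding $\sqrt\varepsilon$ in magnitude form exactly the support of $X$.*

**Theorem 2 (Exact recovery of graph, filter and sources).** *Assume Definition 1, (A1) and (A2). Let $S$ and $\bar S$ be the adjacency matrices, or the Laplacians, of simple unweighted graphs that differ in at most $K\ge1$ edges. Suppose that $\mu^2\le1/(16K)$ and that the $N$ eigenvalues of $G$ are pairwise at least $\zeta\in(0,1]$ apart, with $K$ and $\zeta$ known. If $P\ge CK\log^7(N/\zeta)$, a polynomial-time algorithm recovers $S$, $H$ and $X$ exactly, with probability at least $1-C/N$.*

The wrong edges may be anywhere. The next result shows that the factor $r$ in Theorem 1 cannot be removed when arbitrary symmetric errors are allowed.

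**Proposition 2 (Lower bound).** *Let $r$ be a positive multiple of $8$. Suppose some polynomial $\bar G$ in $\bar S$ satisfies (A1)–(A2) and has an eigenvalue of multiplicity at least $r$. There is a distribution on GSOs $S$ with $\operatorname{rank}(S-\bar S)\le r$, and on their inverse filters $G$ satisfying (A1)–(A2) with parameters $(2\kappa,\gamma/2)$, with the following property. If $P\le r/8$, every estimator has $\|\hat G-G\|_F\ge c\sqrt r$ with probability at least $1/2$, even if it is given $X$.*

Proposition 1 with random signs supplies such a $\bar G$ on long paths, for all $r\le N/2$.

## IV. Robust Blind Deconvolution Algorithm

The algorithm corrects the filter directly and does not estimate $L$. Each step uses a fresh batch of signals, and $\hat{\mathbb E}$ denotes the average over that batch. "With high probability" (w.h.p.) means with failure probability at most $e^{-C_0\ell}$, conditionally on earlier batches. The constant $C_0$ can be made as large as needed by increasing the constants in the batch sizes. We use the usual sub-Gaussian and sub-exponential norms $\psi_2$ and $\psi_1$ [18].

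**The true filter in the wrong eigenbasis.** Consider a binary tree of index sets $\nu$. Its root is $\{1,\dots,N\}$, children partition their parent, and leaves are singletons. Let $\Pi_\nu$ project onto $\operatorname{span}\{\bar v_j:j\in\nu\}$.

Let $\mathcal B$ contain all ordered pairs of siblings and all pairs $(\nu,\nu)$ with $\nu$ a leaf. Every matrix $F$ is the orthogonal sum of its *blocks* $\Pi_\nu F\Pi_{\nu'}$, $(\nu,\nu')\in\mathcal B$. Let $\mathcal H_k$ be the set of symmetric matrices whose blocks have rank at most $k$. The projection $\mathcal T_k$ of a symmetric matrix onto $\mathcal H_k$ is a blockwise truncated SVD.

**Lemma 1.** *A tree of depth $O(\log N)$ can be computed from $\bar S$ such that, under (1), for every polynomial $G$ in $S$ and every integer $q\ge1$:*

1. *If $E=0$ and $k\ge C(r+1)q\log N$, then $\operatorname{dist}_F(G,\mathcal H_k)\le2^{-q}\|G\|_F$.*
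2. *If $k\ge Crq\log N+2N_\omega$, then $\operatorname{dist}_F(G,\mathcal H_k)\le2^{-q}\|G\|_F+4\|G\|\|E\|_F/\omega$.*

**A residual without the sources.** If $x$ were known, we would improve an estimate $\hat G$ using $\hat Gy-x=(\hat GH-I)x$. The next lemma provides a substitute.

**Lemma 2.** *Assume Definition 1, (A1) and (A2), and fix $\delta\in(0,1)$. Let $\hat G$ be symmetric with $\kappa^{-1}I\preceq\hat G\preceq\kappa I$, and suppose $\|\hat G-G\|_F\le\eta$ for a known $\eta\ge\varepsilon$. From $C_\delta\ell^2$ signals one can compute a node set $J$, a function $\rho:\mathbb R^N\to\mathbb R^N$ and a diagonal matrix $\hat D$ such that, w.h.p., for an independent pair $y=Hx$:*

- *(a) $\big\|\mathbb E[\rho(y)x^\top]+\hat D-(\hat GH-I)\big\|_F\le\delta\eta$;*
- *(b) $\|\hat D+I_J\|\le\delta$;*
- *(c) $\big\|\,\|\rho(y)\|\,\big\|_{\psi_2}+\|\hat D\|_F\le C_\delta\eta$.*

The set $J$ contains the nodes at which $z=\hat Gy$ is not yet close to the correct source. There we take $\rho_i=z_i$. Elsewhere $\rho_i$ is a rescaled $\sin(u_iz_i)$, which retains the small interference from other nodes and decorrelates the node's own source. This loses the diagonal of $\hat GH$, and we restore it using the symmetry of $\hat GH\hat G$. Property (c) makes the sampling noise shrink with the error, which gives geometric convergence.

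**Filter update.** An empirical gradient computed from $P\ll N$ signals is mostly noise. We therefore use one batch to find the few directions in each block that carry the error, and another to estimate the gradient in those directions. Set
$$\alpha=\frac1{676\kappa^{30}},\qquad c_0=\frac{\alpha}{32\kappa^2},\qquad k'=k+\lceil k/c_0^2\rceil .$$

> **Algorithm 1.** *Input:* $Y$, $\bar S$, $\varepsilon$, $k$.
>
> Build the tree of Lemma 1. Set $A=I$ and $\eta=\kappa\sqrt N$. While $\eta>\varepsilon$:
>
> 1. Clip the eigenvalues of $A$ to $[\kappa^{-1},\kappa]$ to obtain $\hat G$. Set $Z=A-\hat G$.
> 2. Compute $J,\rho,\hat D$ by Lemma 2. Set $W=I+\kappa^4I_{J^c}$.
> 3. For $n_1$ fresh signals form $a=\rho(y)+\hat D\xi+Z\xi'$, with independent standard Gaussian vectors $\xi,\xi'$. Let $U_\nu$ project onto the span of the $n_1$ vectors $\Pi_\nu a$.
> 4. From $n_2$ fresh signals form $\Psi=W\big(\hat{\mathbb E}[\rho(y)y^\top]+\hat D\hat G^{-1}\big)+10\kappa^{14}Z$.
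> 5. With $\mathcal P(F)=\frac12\sum_{\mathcal B}U_\nu(F+F^\top)U_{\nu'}$, update $A\leftarrow\mathcal T_{k'}(A-\alpha\mathcal P(\Psi))$ and $\eta\leftarrow(1-c_0)\eta$.
>
> *Return* $A$ with its eigenvalues clipped as in step 1.

**Lemma 3.** *Assume Definition 1, (A1) and (A2), and let $k\ge1$. There are a constant $\delta=\delta(\kappa)>0$ and batch sizes $n_1,n_2\le C(k+\ell)\ell^4$ with the following property. If $\operatorname{dist}_F(G,\mathcal H_k)\le\delta\varepsilon$, $A\in\mathcal H_{k'}$, $\eta\ge\varepsilon$ and $\|A-G\|_F\le\eta$, then w.h.p. the updated $A$ is within $(1-c_0)\eta$ of $G$ in Frobenius norm.*

*Proof of Theorem 1.* Apply Lemma 1 with $q=\lceil C\ell\rceil$. It gives $\operatorname{dist}_F(G,\mathcal H_k)\le\delta\varepsilon$ for $k=\lceil C(r+1)\ell^2\rceil$ in case 1, and for $k=\lceil Cr\ell^2\rceil+2N_\omega$ in case 2. Initially $\|I-G\|_F\le\kappa\sqrt N$. By Lemma 3 and a union bound, the invariant $\|A-G\|_F\le\eta$ survives all $O(\ell)$ iterations with probability at least $1-1/N$. These iterations use at most $C(k+\ell)\ell^5$ signals. The final clipping is a projection onto a convex set containing $G$, so it does not increase the error. ∎

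## V. Concluding Remarks

For positive, well-conditioned, mixing filters and noiseless Bernoulli–Gaussian data, a graph error of rank $r$ can be overcome with a number of signals proportional to $r+1$, up to logarithms, however large the error is.

The result is theoretical. The logarithmic exponent is not optimized, and our constants grow like $\exp(O(\kappa^2\log 2\kappa))$ in $\kappa$. They also deteriorate as $\gamma\to0$, so Theorem 1 does not subsume the known-graph guarantee of [3] for nearly constant responses. We leave open indefinite filters, observation noise, and whether $K$ wrong edges can be corrected from far fewer than $K$ signals for arbitrary responses.

## Supplementary Material

### A. Basic estimates

We use two standard facts.

**(F1)** The average of $n\ge\ell$ i.i.d. Euclidean vectors whose lengths have $\psi_1$-norm at most $\sigma$ is w.h.p. within $C\sigma\sqrt{\ell/n}$ of its mean. This is Bernstein's inequality in Hilbert space [19].

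**(F2)** Let $b$ be a centered vector with sub-Gaussian norm at most $C$. If $F_1,\dots,F_m$ have rank at most $q$ and norm at most $C$, then $\max_j\|F_jb\|$ has $\psi_2$-norm at most $C\sqrt{q+\log m}$. The $\psi_1$-norm of a product is at most the product of the $\psi_2$-norms [18].

A source vector satisfies $\mathbb Ee^{\langle u,x\rangle}\le e^{\|u\|^2/(2\theta)}$, so (F2) applies to it.

For $(\nu,\nu')\in\mathcal B$, let $Q_{\nu\nu'}\preceq\Pi_{\nu'}$ be fixed orthogonal projectors of rank at most $q$. Then $\mathcal Q(F)=\sum_{\mathcal B}\Pi_\nu FQ_{\nu\nu'}$ is an orthogonal projection on matrices. Since the tree has depth $O(\ell)$,
$$\|\mathcal Q(ab^\top)\|_F^2=\sum_{\mathcal B}\|\Pi_\nu a\|^2\|Q_{\nu\nu'}b\|^2\le C\ell\|a\|^2\max_{\mathcal B}\|Q_{\nu\nu'}b\|^2 .$$
Suppose $\|a\|$ has $\psi_2$-norm at most $\sigma$ and $b$ is as in (F2), with $a$ and $b$ possibly dependent. As $|\mathcal B|\le3N$, a batch of size $n\ge\ell$ gives, w.h.p.,
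$$\big\|\mathcal Q\big((\hat{\mathbb E}-\mathbb E)[ab^\top]\big)\big\|_F\le C\sigma\ell\sqrt{(q+\ell)/n}. \tag{2}$$

For diagonal $D$ and symmetric $F$ define
$$\chi(D,F)^2=\tfrac12\|[D,F]\|_F^2+(\operatorname{tr}DF)^2/N .$$
This is a seminorm in $F$, and $\chi(D,F)\le2\|D\|\|F\|_F$. Write $D=tI+D_0$ with $\operatorname{tr}D_0=0$. By (A2), $\|D_0\|_F\le C\chi(D,G)$. Since $\operatorname{tr}DG=tN+\operatorname{tr}D_0G$, we also have $|t|\sqrt N\le\chi(D,G)+\kappa\|D_0\|_F$. Hence
$$\|D\|_F\le C\chi(D,G)\quad\text{for every diagonal }D. \tag{3}$$

### B. Proof of Lemma 1

**The tree.** Suppose an index set carries $n\ge2$ distinct eigenvalues of $\bar S$. We find an interval $[o-\varrho,o+\varrho]$ with two properties:

- At most $4n/5$ of these values lie inside it, and at most $4n/5$ lie outside.
- The outside values satisfy $|\lambda-o|\ge(1+\frac1{2N})\varrho$.

If $n\le4$, take a tiny interval around one value. Otherwise let $m=\lceil n/4\rceil$, and let $[o-t,o+t]$ be a shortest interval containing $m$ values. Each adjacent interval of length $t$ contains at most $m-1$ values. So $[o-2t,o+2t]$ contains at most $3m-2\le4n/5$ values. Divide $(t,2t)$ into $N$ equal open intervals. One of them contains none of the distances $|\lambda-o|$, and we take $\varrho$ to be its left endpoint.

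The two children consist of the inside and the outside indices. A set carrying only one distinct eigenvalue is split as evenly as possible. The depth is $O(\log N)$.

**Blocks between separated eigenvalues.** Let $E=0$. Then $[\bar S,G]=-[L,G]$ has rank at most $2r$. In the basis $\bar V$, the block $F$ of $G$ with inside rows and outside columns therefore satisfies
$$\operatorname{rank}(\Lambda F-F\Lambda')\le2r, \tag{4}$$
where $\Lambda,\Lambda'$ hold the corresponding eigenvalues. After an affine change of variable, the inside values satisfy $|\lambda|\le1-1/(3N)$ and the outside values satisfy $|\lambda'|\ge1$.

For $|t|<1$, multiply the entry of $F$ in position $(\lambda,\lambda')$ by
$$\phi_t(\lambda,\lambda')=\frac{\lambda-t}{1-t\lambda}\cdot\frac{1-t\lambda'}{\lambda'-t}
=1+\frac{(1-t^2)(\lambda-\lambda')}{(1-t\lambda)(\lambda'-t)} .$$
The first expression shows that this operation preserves (4). Both of its factors have modulus at most one. The second expression shows that the operation changes $F$ by a matrix of rank at most $2r$.

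Apply the operation for all $t=\pm(1-2^{-j})$ with $0\le j\le\log_2(3N)$. If $2^{-j-1}<1-|\lambda|\le2^{-j}$, then for the corresponding $t$ with the sign of $\lambda$ we have $|\lambda-t|\le2^{-j-1}$ and $1-t\lambda\ge2^{-j}$. So every entry shrinks by at least one half. Repeating this sweep $q$ times gives an approximation of $F$ with rank at most $Crq\log N$ and error at most $2^{-q}\|F\|_F$.

**Blocks inside one eigenspace.** The $\lambda$-eigenspace of $\bar S$ meets $\ker L$ in a subspace of codimension at most $r$. On that subspace $S$ acts as $\lambda$, so $G$ acts as a scalar. The off-diagonal blocks inside the eigenspace thus have rank at most $r$.

Use transposed approximations for transposed blocks, keep the leaf blocks, and sum the squared errors. This proves part 1.

**General $E$.** Blocks inside one eigenspace have rank at most $N_\omega$. In any other sibling block, keep exactly the rows whose eigenvalue is within $\omega$ of $o\pm\varrho$. There are at most $2N_\omega$ such rows.

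In the remaining rows the eigenvalue differences are at least $\omega$. Dividing $[\bar S,G]=-[L,G]-[E,G]$ entrywise by these differences gives $F=F_1+F_2$. Here $F_1$ satisfies (4), and $\|F_2\|_F$ is at most $1/\omega$ times the norm of the corresponding block of $[E,G]$. Approximating $F_1$ as above leaves error at most $2^{-q}\|F\|_F+2\|F_2\|_F$. Summing squares over blocks and using $\|[E,G]\|_F\le2\|G\|\|E\|_F$ proves part 2. ∎

### C. Proof of Lemma 2

Put
$$\Delta=\hat G-G,\quad \hat H=\hat G^{-1},\quad M=\hat GH,\quad B=M-I=\Delta H,\quad z=\hat Gy=Mx .$$
Then $\|M\|\le\kappa^2$, $\|B\|_F\le\kappa\eta$ and $H-\hat H=\hat HB$. Let $\tau>0$ be a small constant, chosen at the end. **The constants $C$ and $O(\cdot)$ in this proof do not depend on $\tau$.**

**Step 1: Measuring the interference.** Let $m_i$ be row $i$ of $M$, and let $\beta_i$ be its norm after an entry of largest magnitude is deleted. Then $\beta_i$ is at most the norm of row $i$ of $B$. With $f(t)=1-\theta+\theta e^{-t^2/(2\theta)}$,
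$$\varphi_i(u):=\mathbb E\cos(uz_i)=\prod_jf(uM_{ij}). \tag{5}$$
There are $c_1,c_2>0$, depending only on $\theta$, such that
$$u\beta_i\le c_1\ \Rightarrow\ \varphi_i(u)\ge(1-\theta)^{5/4},\qquad
u\beta_i\ge c_2\ \Rightarrow\ \varphi_i(u)\le(1-\theta)^{7/4}.$$
The first implication follows from $\varphi_i(u)\ge(1-\theta)(1-u^2\beta_i^2/2)$. For the second, choose $t_0>0$ with $f(t_0)=(1-\theta)^{7/8}$. If two entries satisfy $|uM_{ij}|\ge t_0$, the claim is immediate. Otherwise the bound $f(t)\le e^{-ct^2}$ on $[-t_0,t_0]$ gives $\varphi_i(u)\le e^{-cu^2\beta_i^2}$.

Consider the grid $s=2^j\eta/\sqrt N$, $0\le j\le C\ell$, whose largest point exceeds $\kappa^2/c_1$. Take a batch of $C_\tau\ell$ signals. By (F1) and a union bound, w.h.p. all the averages $\hat{\mathbb E}\cos(z_i/s)$, $\hat{\mathbb E}z_iz_j$ and $\hat{\mathbb E}z_iy_j$ are within $\tau^2$ of their means.

Let $s_i$ be the smallest grid point with $\hat{\mathbb E}\cos(z_i/s_i)\ge(1-\theta)^{3/2}$. For small $\tau$,
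$$\beta_i/c_2\le s_i\le\max\{\eta/\sqrt N,\ 2\beta_i/c_1\},\qquad\text{so}\qquad\sum_is_i^2\le C\eta^2. \tag{6}$$

**Step 2: Finding the unreliable rows.** Put $i$ in $J_0$ if $s_i>\tau$, or if row $i$ of $\hat{\mathbb E}zz^\top-I$ or of $\hat{\mathbb E}zy^\top-\hat H$ has an entry larger than $\tau$ in magnitude. The corresponding population matrices are
$$MM^\top-I=BM^\top+B^\top,\qquad MH-\hat H=BH+\hat HB .$$
Both have Frobenius norm at most $C\eta$. Together with (6), this gives $|J_0|\le C\eta^2/\tau^2$.

For $i\notin J_0$ we have $\beta_i=O(\tau)$ and $\|m_i\|=1+O(\tau)$. So there are an index $\pi(i)$ and a sign $\sigma_i$ such that
$$\|m_i-\sigma_ie_{\pi(i)}\|\le C\tau,\qquad \hat H_{ij}=\sigma_iH_{\pi(i)j}+O(\tau)\ \text{ for all }j. \tag{7}$$
The test on $\hat{\mathbb E}zz^\top$ makes $\pi$ injective on $J_0^c$.

A row outside $J_0$ might still carry the wrong source. Positivity lets us locate such rows. Suppose $j=\pi(i)\ne i$. By (7),
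$$|\hat H_{ij}|=H_{jj}+O(\tau),\qquad |H_{ij}|=\hat H_{ii}+O(\tau). \tag{8}$$
Since $H,\hat H\succeq\kappa^{-1}I$,
$$H_{ii}+H_{jj}-2|H_{ij}|\ge2/\kappa,\qquad \hat H_{ii}+\hat H_{jj}-2|\hat H_{ij}|\ge2/\kappa .$$
Add these inequalities and substitute (8). With $h_i=\hat H_{ii}-H_{ii}\in[-\kappa,\kappa]$, we obtain
$$h_j-h_i\ge4/\kappa-O(\tau)\ge3/\kappa .$$

By injectivity, the orbit $i,\pi(i),\pi^2(i),\dots$ cannot reach a fixed point outside $J_0$. It must therefore enter $J_0$ within $\kappa^2$ steps. By (8), each step is an edge of the known graph
$$\{(i,j):|\hat H_{ij}|\ge1/(2\kappa)\},$$
whose degrees are at most $4\kappa^4$.

Let $J$ be the set of nodes within distance $\kappa^2$ of $J_0$ in this graph. Outside $J$ we have $\pi(i)=i$. There (7) also forces $\sigma_i=1$, since $H_{ii},\hat H_{ii}\ge1/\kappa$. Thus
$$|J|\le C\eta^2/\tau^2,\qquad \|m_i-e_i\|\le C\tau\quad(i\notin J). \tag{9}$$

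**Step 3: The residual.** Put $u_i=\tau^{1/4}/s_i$ and
$$\rho_i=z_i\quad(i\in J),\qquad \rho_i=\frac{\sin(u_iz_i)}{(1-\theta)u_i}\quad(i\notin J).$$
By (6), (9) and (F2), $\|\rho\|$ has $\psi_2$-norm at most $C\eta/\tau$.

Let $R=\mathbb E[\rho x^\top]$. Its rows in $J$ equal those of $M$. For $i\notin J$, differentiating (5) with respect to $M_{ij}$ gives
$$R_{ij}=\frac{M_{ij}\,e^{-u_i^2M_{ij}^2/(2\theta)}}{1-\theta}\prod_{l\ne j}f(u_iM_{il}).$$
For such $i$ we have $M_{ii}\ge1/2$ and $s_i\le\tau$. Hence
$$e^{-u_i^2M_{ii}^2/(2\theta)}\le8/u_i^2\le8\sqrt\tau\,s_i,\qquad u_i^2\sum_{l\ne i}M_{il}^2=u_i^2\beta_i^2\le C\sqrt\tau .$$
It follows that $|R_{ii}|\le C\sqrt\tau s_i$ and that $R_{ij}=M_{ij}(1+O(\sqrt\tau))$ for $j\ne i$.

Define $D_\star=\operatorname{diag}(d)$ by $d_i=-1$ on $J$ and $d_i=B_{ii}$ off $J$. Then $\Xi:=R+D_\star-B$ satisfies
$$\|\Xi\|_F\le C\sqrt\tau\,\eta,\qquad\text{and}\qquad\|R\|_F+\|D_\star\|_F\le C\eta/\tau. \tag{10}$$

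**Step 4: Recovering the diagonal.** Put $d_i^0=-1$ on $J$ and $d^0_i=(\hat{\mathbb E}z_i^2-1)/2$ off $J$, using the first batch. Since $\mathbb Ez_i^2=1+2B_{ii}+\|m_i-e_i\|^2$,
$$\|d-d^0\|_\infty\le C\tau^2. \tag{11}$$
This error does not shrink with $\eta$, so we refine the estimate. Define the known vector-valued linear map
$$\mathcal L(F)=\operatorname{diag}(F\hat G^2-\hat GF\hat G)+\frac{\operatorname{tr}(F\hat G)}N\operatorname{diag}(\hat G).$$
It satisfies $\|\mathcal L(F)\|\le C\|F\|_F$ and $\|\mathcal L(F)\|_1\le C\|F\|_*$. For $D=\operatorname{diag}(v)$,
$$v^\top\mathcal L(D)=\chi(D,\hat G)^2. \tag{12}$$

The matrix $B\hat G=\hat GH\hat G-\hat G$ is symmetric, so the first term of $\mathcal L(B)$ vanishes. Also $\operatorname{tr}(B\hat G)=\operatorname{tr}\hat G-N+\operatorname{tr}(B\Delta)$. The known vector $b_0=(\operatorname{tr}\hat G/N-1)\operatorname{diag}(\hat G)$ therefore satisfies
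$$\|\mathcal L(B)-b_0\|_1\le C\eta^2 .$$

Let $\Gamma=\mathbb E[\rho z^\top]=R+RB^\top$. By (10),
$$D_\star+\Gamma=B+RB^\top+\Xi,\qquad \|RB^\top\|_*\le\|R\|_F\|B\|_F\le C\eta^2/\tau .$$
Estimate $\Gamma$ by its average $\hat\Gamma$ over a second batch of $C_\tau\ell^2$ signals. We have
$$\|\mathcal L(\rho z^\top)\|\le C\|\rho\|\big(\|\hat Gz\|_\infty+\|\hat G^2z\|_\infty\big),$$
so (F1) and (F2) give $\|\mathcal L(\hat\Gamma-\Gamma)\|\le\sqrt\tau\eta$ w.h.p. Consequently there are vectors $w_1,w_2$ with
$$\mathcal L(\operatorname{diag}(d)+\hat\Gamma)=b_0+w_1+w_2,\qquad\|w_1\|_1\le C\eta^2/\tau,\qquad\|w_2\|\le C\sqrt\tau\eta. \tag{13}$$

Conditions (11) and (13) form a convex feasibility problem in $(d,w_1,w_2)$ with known data. Doubling the constants makes it strictly feasible. Let $\hat d$ come from any solution, and put $\hat D=\operatorname{diag}(\hat d)$.

Let $v=\hat d-d$ and $D=\operatorname{diag}(v)$, so that $\|v\|_\infty\le C\tau^2$. Subtract the two instances of (13) and pair with $v$. By (12),
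$$\chi(D,\hat G)^2\le C\tau\eta^2+C\sqrt\tau\eta\|v\| .$$
Moreover $\chi(D,\Delta)\le C\tau^2\eta$. Now (3) and the triangle inequality give
$$\|v\|^2\le C\tau\eta^2+C\sqrt\tau\eta\|v\|,\qquad\text{so}\qquad\|v\|\le C\sqrt\tau\eta .$$

Choose $\tau$ so that $C\sqrt\tau\le\delta$. Then (a) follows from (10), (b) from (9) and $\|v\|_\infty\le C\tau^2$, and (c) from (10) and the bound on $\|\rho\|$ in Step 3. ∎

### D. Proof of Lemma 3

Keep the notation $\Delta,\hat H,B,R$. Choose $G_\star\in\mathcal H_k$ with $\|G-G_\star\|_F\le\delta\eta$. In this proof, $O(\delta\eta)$ denotes a term of Frobenius norm at most $\delta\eta$ times a constant that depends only on $\kappa$.

Clipping is the projection onto a convex set containing $G$, so $\langle Z,\Delta\rangle\ge0$. Since $A-G=\Delta+Z$, both $\|\Delta\|_F$ and $\|Z\|_F$ are at most $\|A-G\|_F\le\eta$. In particular, Lemma 2 applies.

**Step 1: The mean direction contracts.** By Lemma 2(a) and (b),
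$$\mathbb E[\rho y^\top]+\hat D\hat H=(R+\hat D)H-\hat D\hat HB=BH+I_J\hat HB+O(\delta\eta).$$
Hence $\mathbb E\Psi=\Psi_0+O(\delta\eta)$, where
$$\Psi_0=\Phi+10\kappa^{14}Z,\qquad\Phi=WBH+I_J\hat HB .$$
We have $\langle\hat HB,\Delta\rangle=\|\hat H^{1/2}\Delta H^{1/2}\|_F^2\ge0$ and $\Delta=BG$. Therefore
$$\langle\Phi,\Delta\rangle\ge\|B\|_F^2+\kappa^4\|I_{J^c}B\|_F^2-\kappa^2\|B\|_F\|I_{J^c}B\|_F\ge\tfrac34\|B\|_F^2\ge\frac{3\|\Delta\|_F^2}{4\kappa^2}.$$
Also $\|\Phi\|_F\le3\kappa^6\|\Delta\|_F$, so
$$|\langle\Phi,Z\rangle|\le\frac{\|\Delta\|_F^2}{4\kappa^2}+9\kappa^{14}\|Z\|_F^2 .$$
Combining these bounds gives
$$\langle\Psi_0,A-G\rangle\ge\frac{\|A-G\|_F^2}{4\kappa^2},\qquad\|\Psi_0\|_F\le13\kappa^{14}\|A-G\|_F .$$
Expanding the square with our choice of $\alpha$ and $c_0$ yields
$$\|A-G-\alpha\Psi_0\|_F\le(1-4c_0)\eta. \tag{14}$$

**Step 2: The sampled subspace captures the error.** Pair the vector $a$ of Algorithm 1 with the unobserved vector $b=G(x+\xi)+\xi'$. Put $F_0=A-G_\star\in\mathcal H_{k+k'}$. Then
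$$\mathbb E[ab^\top]=(R+\hat D)G+Z=F_0+O(\delta\eta).$$
Let $Q_{\nu\nu'}$ project onto the row space of $\Pi_\nu F_0\Pi_{\nu'}$, so that $\mathcal Q(F_0)=F_0$. By Lemma 2(c), $\|a\|$ has $\psi_2$-norm at most $C_\delta\eta$. With $n_1=\lceil C_\delta(k+\ell)\ell^2\rceil$, inequality (2) gives, w.h.p.,
$$\mathcal Q(\hat{\mathbb E}[ab^\top])=F_0+O(\delta\eta). \tag{15}$$

Define the commuting orthogonal projections
$$\mathcal P_1(F)=\sum_{\mathcal B}U_\nu F\Pi_{\nu'},\qquad\mathcal P_2(F)=\sum_{\mathcal B}\Pi_\nu FU_{\nu'} .$$
The left side of (15) is fixed by $\mathcal P_1$, so $F_0-\mathcal P_1F_0=O(\delta\eta)$. Since $F_0$ is symmetric, the same holds for $\mathcal P_2$. The map $\mathcal P$ is the orthogonal projection obtained by composing $\mathcal P_1\mathcal P_2$ with symmetrization, with which $\mathcal P_1\mathcal P_2$ commutes. Thus
$$(A-G)-\mathcal P(A-G)=O(\delta\eta). \tag{16}$$

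**Step 3: The projected noise is small.** Apply (2) to the pair $(W\rho,y)$ with $\mathcal Q=\mathcal P_2$, $q=n_1$ and $n_2=\lceil C_\delta n_1\ell^2\rceil$. W.h.p.,
$$\|\mathcal P(\Psi-\mathbb E\Psi)\|_F\le\|\mathcal P_2(\Psi-\mathbb E\Psi)\|_F\le\delta\eta .$$
Let $A^+=A-\alpha\mathcal P(\Psi)$. By (16),
$$A^+-G_\star=\mathcal P(A-G-\alpha\Psi_0)+O(\delta\eta).$$
Hence (14) gives $\|A^+-G_\star\|_F\le(1-4c_0+O(\delta))\eta$.

**Step 4: Truncation.** Let $F$ and $F_\star$ be corresponding blocks of $A^+$ and $G_\star$. Let $Q$ project onto the top $k'$ left singular vectors of $F$. Restricting to the row space of $F_\star$, which has dimension at most $k$, gives
$$\|(I-Q)F_\star\|_F\le\|(I-Q)(F-F_\star)\|_F+\sqrt k\,\sigma_{k'+1}(F).$$
Weyl's inequality gives $\sigma_{k'+1}(F)\le\|F-F_\star\|_F/\sqrt{k'-k}$. The decomposition $QF-F_\star=Q(F-F_\star)-(I-Q)F_\star$ is orthogonal, so
$$\|QF-F_\star\|_F\le(1+c_0)\|F-F_\star\|_F .$$
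Summing squares over blocks, we conclude that
$$\|\mathcal T_{k'}(A^+)-G\|_F\le(1+c_0)(1-4c_0+O(\delta))\eta+\delta\eta\le(1-c_0)\eta$$
for sufficiently small $\delta=\delta(\kappa)$. ∎

**Remark 2 (Unknown trace).** The value of $\operatorname{tr}G$ enters only through Lemma 2. While $\eta\ge c\sqrt N$, the choice $J=\{1,\dots,N\}$, $\rho=z$, $\hat D=-I$ satisfies (a)–(c) without it. A preliminary run therefore estimates $\operatorname{tr}G$ to any fixed relative accuracy.

After rescaling $Y$, we may then assume $\operatorname{tr}G=N$, with adjusted $\kappa,\gamma$ and source variance $1+O(\tau^2)$. This variance alters only the constants in (6)–(9) and (11), and adds $O(\tau\eta)$ to $\|\Xi\|_F$. Thus Theorem 1 also holds with unknown trace, with $G$ recovered up to a positive scalar.

### E. Proofs of Corollary 1 and Theorem 2

*Corollary 1.* Except with probability $CNP\sqrt\varepsilon$, every nonzero entry of $X$ exceeds $2\sqrt\varepsilon$ in magnitude and every $\|y_p\|$ is at most $1/(2\sqrt\varepsilon)$. On the event of Theorem 1, the entries of $\hat GY-X$ are then at most $\sqrt\varepsilon/2$ in magnitude. Since $r\le N$ and $\ell^7\le C\varepsilon^{-1/8}$, we have $NP\sqrt\varepsilon\le CN^2\varepsilon^{3/8}\le C/N$. ∎

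*Theorem 2.* We may assume that $N$ is large. Apply Theorem 1 and Corollary 1 with $r=2K$ and $\varepsilon=\zeta N^{-8}$, using the first $P_0=\lceil C(r+1)\ell^7\rceil$ signals. This gives $\hat G$ and the supports of those $P_0$ source vectors.

**The graph.** Let $\mathcal D_V(F)=\sum_j(v_j^\top Fv_j)v_jv_j^\top$, so that $\mathcal D_V(S)=S$. The absolute entries of $\bar S-S$ sum to at most $4K$. Hence $|v_j^\top(\bar S-S)v_j|\le4K\mu^2\le1/4$, and $\|\mathcal D_V(\bar S)-S\|\le1/4$.

Let $\hat V$ be an eigenbasis of $\hat G$, ordered compatibly with $V$. The Davis–Kahan theorem gives $\|\hat v_j\hat v_j^\top-v_jv_j^\top\|_F\le C\varepsilon/\zeta$. As $\|\bar S\|_F\le2N^{3/2}$,
$$\|\mathcal D_{\hat V}(\bar S)-\mathcal D_V(\bar S)\|_F\le CN^{5/2}\varepsilon/\zeta<1/4 .$$
Rounding the entries of $\mathcal D_{\hat V}(\bar S)$ to integers yields $S$. Since $G$ has simple spectrum, so does $S$, and we obtain $V$ up to column signs.

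**The filter.** Solve the linear equations
$$G'=V\operatorname{diag}(g')V^\top,\qquad \operatorname{tr}G'=N,\qquad I_{\mathcal Z_p}G'y_p=0\quad(p\le P_0),$$
where $\mathcal Z_p$ is the zero set of $x_p$. The matrix $G$ is a solution. We show that it is the only one.

For $F=V\operatorname{diag}(f)V^\top$ with zero trace, put $q_p(f)=\|I_{\mathcal Z_p}Fy_p\|^2$. Split $FH=D+F'$ into its diagonal and off-diagonal parts. Then $\mathbb Eq_p(f)=(1-\theta)\|F'\|_F^2$. Because $F=(D+F')G$ is symmetric with zero trace,
$$[D,G]=GF'^\top-F'G,\qquad\operatorname{tr}DG=-\operatorname{tr}F'G .$$
By (3), $\|D\|_F\le C\|F'\|_F$. It follows that $\mathbb Eq_p(f)\ge c\|f\|^2$.

Also $q_p(f)\le\|V^\top y_p\|_\infty^2\|f\|^2$. Replace $q_p$ by zero when $\|V^\top y_p\|_\infty^2>C\ell$. By the sub-Gaussian tails, the mean remains at least $c\|f\|^2/2$.

The matrix Chernoff bound [20] applies to a sum of independent positive semidefinite matrices of size at most $N$ and norm at most $\beta$. If the mean of the sum is at least $mI$, the sum is singular with probability at most $Ne^{-m/(8\beta)}$. Hence $\sum_pq_p$ is positive definite on trace-zero $f$, except with probability $Ne^{-cP_0/\ell}\le1/N$.

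Thus $G'=G$, which gives $H=G^{-1}$ and $X=GY$. ∎

### F. Proofs of Propositions 1 and 2

*Proposition 1.* For $D=\operatorname{diag}(d)$ we have $\|[D,G_0]\|_F^2=a^2d^\top\Sigma(\xi)d$, where
$$\Sigma(\xi)=\sum_{j,l}(\xi_j-\xi_l)^2(v_j\circ v_l)(v_j\circ v_l)^\top .$$
Its mean is $2\sigma^2(I-(V\circ V)(V\circ V)^\top)$. Since $V\circ V$ is doubly stochastic, this is at least $2\sigma^2(1-\|\tilde U\|^2)$ on $\mathbf 1^\perp$.

Changing $\xi_j$ changes $\Sigma$ by $2D_jFD_j$, where $D_j=\operatorname{diag}(v_j)$ and $F$ is symmetric with $\|F\|\le4$. The square of this change is at most $64\mu^2D_j^2$, and these bounds sum to $64\mu^2I$. The matrix bounded differences inequality [20, Cor. 7.5] therefore gives
$$\Pr\{\lambda_{\max}(\mathbb E\Sigma-\Sigma)\ge t\}\le Ne^{-t^2/(512\mu^2)} .$$
Take $t=32\mu\sqrt{\log N}$. ∎

*Proposition 2.* Let $\bar V_r$ consist of $r$ orthonormal eigenvectors of $\bar S$ on which $\bar G$ acts as one scalar. Let $O$ be a Haar orthogonal matrix of size $r/2$. Fix $\lambda>\|\bar S\|$ and $t=\min\{\gamma/4,1/(2\kappa)\}$, and set
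$$F=\bar V_r\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}\bar V_r^\top,\qquad S=\bar S(I-\bar V_r\bar V_r^\top)+\lambda F,\qquad G=\bar G+tF .$$
Then $\operatorname{rank}(S-\bar S)\le r$, and $G$ is a polynomial in $S$. Since $\|F\|=1$ and $\operatorname{tr}F=0$, conditions (A1)–(A2) hold with $(2\kappa,\gamma/2)$.

As $F^2=\bar V_r\bar V_r^\top$, the filter $H$ is an affine function of $F$. So $Y$ is determined by $X$ and $FX$. These reveal $O$ on $P$ vectors and $O^\top$ on $P$ vectors, which amounts to revealing $O$ on a subspace of dimension at most $2P\le r/4$.

Conditionally, $O$ remains a Haar isometry on the orthogonal complement, whose dimension is at least $r/4$. Reversing its sign there preserves the conditional law and moves $G$ by at least $t\sqrt{2r}$ in Frobenius norm. Any estimate is at distance at least $t\sqrt{r/2}$ from one of these two equally likely filters. ∎
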